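\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\allowdisplaybreaks[4]

\begin{document}

\title{Anti-Jamming Equilibria in Multi-Band Wireless Ad Hoc Networks\\ with History-Dependent Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anti-jamming game is studied in which $n$ users contend for $M$ channels and a jammer scans a fixed fraction of them in each slot. Im and Lee obtained an equilibrium, formed by threshold hopping and sweep jamming, in a reduced model where collisions are summarized by one probability and the sweep pattern stays secret. We analyze the network without these two assumptions. We construct a hopping policy that restarts its timer at random and a jamming strategy that mixes two adjacent memory lengths. Under the random collision avoidance protocol and from the steady state, they form an $O(\sqrt{\log M/M})$-equilibrium for every load $n/M$, all rewards, and every discount factor. The jammer may adapt arbitrarily to its observations, and a deviating user may know the entire past of the network. For one user, we obtain an exact saddle point in closed form. We also prove that at light load, every nontrivial threshold policy leaves the sweep jammer a profitable deviation whose gain does not vanish as the network grows.
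\end{abstract}

\section{Introduction}\label{sec1}
Frequency hopping is a basic defense against a jammer that can attack only part of the band \cite{Navda}. Each hop has a cost, so a user must decide how long to keep a channel. In an ad hoc network, this decision also affects the other users, because an occupied channel blocks those who hop to it.

For a single user, Wu \emph{et al.} \cite{Wu} showed through a Markov decision process (MDP) that the best response to a sweep jammer is a threshold policy, and Hanawal \emph{et al.} \cite{Hanawal} added rate adaptation. Other works design learning algorithms, for cooperating users \cite{Yao} or against adaptive jammers \cite{Liu,Chen}, rather than explicit equilibria.

The closest work is that of Im and Lee \cite{Im}, whose network model we adopt. Their main result \cite[Theorem~8]{Im} states that a threshold policy, called the $K^*$-staying policy, and the basic sweep jamming form an equilibrium for multiple users. We know of no stronger result for this game. Their analysis rests on two assumptions. First, the users never learn the sweep pattern. This drawback is pointed out in \cite{Im}, where the $(K^*+1)$-memory jamming is suggested as a remedy on numerical evidence. Second, a hopping user is blocked with a fixed probability, independently of when its new channel was last scanned. In the network, however, a scan empties a channel, so blocking and jamming are correlated.

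In this paper, we remove both assumptions, and find that the equilibrium changes. Our contributions are as follows:
\begin{itemize}
\item For multiple users with the random collision avoidance protocol, we construct a \emph{restart policy} and a \emph{mixed-memory jamming} strategy. From the steady state, they form an $O(\sqrt{\log M/M})$-equilibrium among history-dependent strategies, for every load $n/M$ and all reward parameters (Theorem~\ref{thm:main}). The main difficulty is that a deviating jammer makes the number of hopping users fluctuate and may try to exploit these fluctuations. We show that the scans it wastes in creating them cost at least as much as it can recover.
\item For a single user, we give an exact saddle point and its value. It remains one even if the user sees all past scans and the jammer sees all hopping times (Theorem~\ref{thm:single}).
\item We show that the pair in \cite[Theorem~8]{Im} is not an equilibrium of large, lightly loaded networks for any nontrivial threshold, even if the sweep pattern stays secret (Theorem~\ref{thm:sweep}).
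\end{itemize}

Several ingredients have precedents. The intervals between our jammer's scans are a discrete analogue of the delayed exponential strategies in the FlipIt game \cite{FlipIt}; see also \cite{Kempe,Lin} for randomized patrol schedules. The restart policy makes a channel imitate a classical type II counter, whose dead time is prolonged by each arrival \cite{Counter}. Deriving approximate equilibria from a large-population limit is the approach of mean-field games \cite{Huang}.

The paper is organized as follows. Section~\ref{sec2} states the problem, and Section~\ref{sec3} determines the parameters of the strategies. Sections~\ref{sec4} and~\ref{sec5} treat the single-user and multi-user cases. Section~\ref{sec6} examines the basic sweep jamming, and Section~\ref{sec7} concludes.

\section{Problem Statement}\label{sec2}
We write $x^+=\max(x,0)$, $x^-=(-x)^+$, and $[i:j]=\{i,\dots,j\}$. For a function $w$ of the channel, $\av{w}=\frac1M\sum_c w(c)$.

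\subsection{User model}
There are $n$ users and $M$ channels, and the load is $\rho=n/M$. In each slot $t\ge0$, a user is either an \emph{incumbent}, who has stayed in its channel, or a \emph{hopper}, who lands on an independent uniformly random channel. A channel is \emph{held} if it has an incumbent and \emph{free} otherwise.

Incumbents transmit. On a free channel, one of the arriving hoppers, chosen uniformly, transmits. All other hoppers are blocked. This is the random protocol of \cite{Im}. A channel with a transmission is \emph{busy}. A blocked or jammed user must hop, and a successful user chooses whether to stay or to hop.

\subsection{Jammer model}
The jammer scans $m$ channels per slot and jams every transmission on them. Here $T=M/m\ge2$ is an integer, and $\alpha=1/T$. The \emph{age} $d_t(c)\ge1$ of channel $c$ is $t$ minus the last slot before $t$ in which $c$ was scanned, or $\infty$ if there is none.

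\subsection{Equilibrium}
A success earns $R>0$, a jammed transmission costs $L>0$, a hop costs $C>0$, and the discount factor is $\gamma\in(0,1)$. Put $B=R+L$ and $C'=C/\gamma$. We charge each hop in the slot of landing, so a user's reward and expected discounted sum of rewards (EDSR) are
\begin{align}
r_t=R\,\ind{\text{success}}-L\,\ind{\text{jammed}}-C'\,\ind{\text{hopper}},\qquad U=\E\sum_{t\ge0}\gamma^tr_t .
\end{align}
This differs from the EDSR of \cite{Im} only by the charge in slot $0$, which no strategy affects.

A jamming strategy is any randomized rule that selects the scan set of slot $t$ from the earlier scan sets, the busy channels found in them, and the numbers of hoppers in slots $0,\dots,t$. A deviating user may apply any randomized rule to the entire past of the network, including all past scans. A profile is an \emph{$\varepsilon$-equilibrium} if no user can raise its own EDSR by more than $\varepsilon$, and the jammer cannot lower the users' average EDSR by more than $\varepsilon$.

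\subsection{Strategies}
The following strategies use much less information than a deviator is allowed. Let $K\in[0:T-1]$.
\begin{itemize}
\item \emph{$(K,\sigma,p)$-restart policy:} After each success, the user updates a timer. It restarts the timer if it has just acquired the channel, and otherwise does so with probability $p$. A restart sets the timer to an independent length $\ell$, equal to $K$ with probability $\sigma$ and to $K-1$ otherwise. Without a restart, the timer decreases by one. The user stays if and only if the updated timer is positive. The case $\sigma=1$, $p=0$ is the $K$-staying policy of \cite{Im}.
\item \emph{$(K,\beta)$-mixed-memory jamming:} In each slot, with probability $\beta$ the jammer picks $m$ channels uniformly among those of age at least $K+1$. Otherwise it picks them uniformly among those of age at least $K+2$. The cases $\beta=1$ and $\beta=0$ are the $K$- and $(K+1)$-memory jamming of \cite{Im}. The basic sweep jamming is the case $K=T-1$, $\beta=1$.
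\end{itemize}

We initialize the ages by fixed disjoint scan sets in slots $-K-1,\dots,-1$. A scan sequence is \emph{non-repeating} if any $K+1$ consecutive scan sets are disjoint, as holds for the mixed-memory jamming. The ages, capped at $K+2$, then have the empirical distribution
\begin{align}
\mu(d)=\alpha\quad(d\le K+1),\qquad \mu(K+2)=1-(K+1)\alpha .
\end{align}

\section{MDP Formulation}\label{sec3}
We describe both strategies through a number $z$, the jamming probability at which a user is indifferent between staying and hopping. A triple $(K,\sigma,z)$ with $\sigma\in[0,1]$ is \emph{admissible} if
\begin{align}
\frac1{T-K}\le z\le\frac1{T-K-1},\label{eq:adm}
\end{align}
and if $\sigma=1$ unless $K\ge1$ and $z=1/(T-K)$. In \eqref{eq:adm}, the lower bound is omitted for $K=0$ and the upper bound for $K=T-1$.

Let $\bar z$ be the point of $[\alpha,1]$ closest to $z$, and set
\begin{align}
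\beta=(T-K)\bigl(1-(T-K-1)\bar z\bigr)\in[0,1].\label{eq:beta}
\end{align}
Given the past, the mixed-memory jammer scans a channel of age $d$ with probability
\begin{align}
h(d)=\begin{cases}0,&d\le K,\\ 1-(T-K-1)\bar z,&d=K+1,\\ \bar z,&d\ge K+2.\end{cases}
\end{align}
In particular, $h(d)\le\bar z$. Put $g=R-Bz$. Define $W(d)=B(z-\bar z)$ for $d\ge K+2$, and for $d\le K+1$ let
\begin{align}
W(d)=B(z-h(d))+\gamma(1-h(d))W(d+1)^+.\label{eq:W}
\end{align}
This Bellman equation also holds for $d\ge K+2$ unless $z>1$, in which case $K=T-1$ and such ages never occur.

\begin{lemma}\label{lem:bellman}
Let $(K,\sigma,z)$ be admissible, and let the jammer use the $(K,\beta)$-mixed-memory jamming. Fix a user. If it is an incumbent of channel $c$ in slot $t$, put $\Gamma_t=W(d_t(c))$ and $\epsilon_t=0$. If it is a hopper, put $\Gamma_t=0$ and
\begin{align}
\epsilon_t=\av{w_t\cdot(g+W(d_t))}-g-C',
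\end{align}
where $w_t(c)$ is its probability, given the past, of transmitting if it lands on $c$. Then every policy of this user satisfies
\begin{align}
U\le\frac g{1-\gamma}+\E\Gamma_0+\sum_{t\ge0}\gamma^t\E\epsilon_t,\label{eq:bell}
\end{align}
with equality for the $(K,\sigma,p)$-restart policy, for any $p$.
\end{lemma}
\begin{proof}
If the user transmits on a channel of age $d$, the conditional mean of $r_t-g+\gamma\Gamma_{t+1}$, apart from the hopping cost, is at most $W(d)$ by \eqref{eq:W}. If it is blocked, this mean is $-g$. Hence
\begin{align}
\E[r_t-g+\gamma\Gamma_{t+1}\mid\text{past}]\le\Gamma_t+\epsilon_t,
\end{align}
and summing with weights $\gamma^t$ gives \eqref{eq:bell}.

Equality holds if, after a success, the user stays only when $W(d+1)\ge0$ and hops only when $W(d+1)\le0$. The restart policy can stay only if $K\ge1$. In that case $z\ge\bar z\ge h$, so $W\ge0$. It hops after a success only when a timer of length $\ell$ expires, and then $d+1\ge\ell+2$. For $\ell=K$, we have $W\le0$ at all such ages that occur. The case $\ell=K-1$ requires $z=1/(T-K)$, so that $h(K+1)=z$ and $W$ vanishes at all ages from $K+1$ on.
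\end{proof}

We next choose $p$ for the multi-user case. Suppose that each channel receives a Poisson number of hoppers with mean $\lambda$ per slot, and take
\begin{align}
q=e^{-\lambda},\qquad p=1-q,\qquad P=\E q^{\ell},\qquad Q=qP.\label{eq:p}
\end{align}
A timer is then restarted with probability $p$ whether the channel is free or held. Thus a channel of age $d$ is free with probability $f(d)=\E q^{\min(\ell,d-1)}$. This equals $P$ for every $d\ge K+1$, which is what keeps the jammer indifferent among these ages. The free fraction is
\begin{align}
F=\sum_d\mu(d)f(d)=P+\alpha\sum_{i=0}^{K-1}(q^i-P)=\E\Bigl[\alpha\sum_{i=0}^{\ell}q^i+(1-(\ell+1)\alpha)q^\ell\Bigr].\label{eq:F}
\end{align}
We require that the users be conserved and that $\epsilon_t$ vanish:
\begin{align}
\lambda+1-F&=\rho,\label{eq:cons}\\
\frac p\lambda\sum_d\mu(d)f(d)\bigl(g+W(d)\bigr)&=g+C'.\label{eq:bal}
\end{align}

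\begin{proposition}\label{pro:exist}
For every $\rho>0$, equations \eqref{eq:cons} and \eqref{eq:bal} have a solution with $(K,\sigma,z)$ admissible and $\lambda\in(0,\rho]$.
\end{proposition}
\begin{proof}
The left side of \eqref{eq:cons} is strictly increasing in $\lambda$, vanishes at $0$, and is at least $\lambda$. It therefore determines $\lambda\in(0,\rho]$, continuously in $\sigma$.

Arrange the admissible triples along a path. For $K=0$, let $z$ increase over its range. For each successive $K\ge1$, first raise $\sigma$ from $0$ to $1$ at $z=1/(T-K)$, and then let $z$ increase over its range. At $z=1/(T-K-1)$, the triples $(K,1,z)$ and $(K+1,0,z)$ give the same law of $\ell$ and the same $h$, $W$, and $\lambda$. Hence the left side of \eqref{eq:bal} minus the right side is continuous along the path.

As $z\to-\infty$, we have $g+W\equiv R-B\alpha$ and $g\to\infty$, so the difference tends to $-\infty$. As $z\to\infty$, we have $W\ge0$, so the difference is at least $-(1-pF/\lambda)g-C'$. This tends to $\infty$ because $pF<\lambda$. The difference therefore has a zero.
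\end{proof}

The \emph{steady state} of such a solution is the following initial condition. Each channel independently has a restart with probability $p$ in each of the slots $-K,\dots,-1$, and a scan resets its timer to zero. The channels with positive timers in slot $0$ are held. We condition on there being at most $n$ of them, assign users to them at random, and let the other users hop. Before conditioning, the mean number of held channels is $M(\rho-\lambda)$. By Markov's inequality, the conditioning event has probability at least $\lambda/\rho$.

\section{Equilibrium in single-user environment}\label{sec4}
Let $n=1$, and let the user start as a hopper. For $K\in[0:T-1]$, define
\begin{align}
z_K=\frac{TC'/B+\sum_{i=0}^K\gamma^i}{\sum_{i=0}^K\gamma^i(T-i)}.\label{eq:zK}
\end{align}

\begin{theorem}\label{thm:single}
Let $K$ minimize $z_K$, let $z=z_K$, and define $\beta$ by \eqref{eq:beta}. The $K$-staying policy and the $(K,\beta)$-mixed-memory jamming form an exact equilibrium, with EDSR $(R-Bz)/(1-\gamma)$.
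\end{theorem}
\begin{proof}
We have $z_0>\alpha$, and each $z_k$ with $k\ge1$ is a strict convex combination of $z_{k-1}$ and $1/(T-k)$. Minimality thus implies that $(K,1,z)$ is admissible and $z\ge\alpha$. Solving \eqref{eq:W} for $d\le K+1$ gives
\begin{align}
W(d)=B\Bigl[z\sum_{i=0}^{K-d}\gamma^i+\gamma^{K+1-d}\bigl(z(T-K)-1\bigr)\Bigr].
\end{align}
By \eqref{eq:zK}, it follows that
\begin{align}
\sum_d\mu(d)W(d)=B\sum_{i=0}^K\gamma^i\bigl[z(1-i\alpha)-\alpha\bigr]=C'.\label{eq:sbal}
\end{align}
Since $w_t\equiv1$, we get $\epsilon_t=0$. By Lemma~\ref{lem:bellman}, no policy earns more than $g/(1-\gamma)$ against this jammer, and the $K$-staying policy earns exactly this amount.

Now let the user follow the $K$-staying policy against an arbitrary jammer, and consider a visit to a channel that starts in slot $s$. The sets that the jammer would scan in slots $s,\dots,s+K$ if it found nothing are independent of this channel. Given the past, the visit therefore ends by jamming in slot $s+i$ with probability at most $\alpha$, and it reaches that slot with probability at least $1-i\alpha$, for $i\le K$. As $R-g=Bz>0$, the conditional mean of $\sum_i\gamma^i(r_{s+i}-g)$ over the visit is nonnegative by \eqref{eq:sbal}. Summing over the visits gives $U\ge g/(1-\gamma)$.
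\end{proof}

\begin{remark}
The threshold form of the user's policy is known from \cite{Wu} and \cite[Theorem~4]{Im}. Theorem~\ref{thm:single} adds a jammer that holds the user to the same value without keeping any past scan secret.
\end{remark}

\section{Equilibrium in multi-user environment}\label{sec5}
Fix $\rho,T,R,L,C,\gamma$ and a solution from Proposition~\ref{pro:exist}, and start the network in its steady state. We let $M$ grow through values for which $n$ and $m$ are integers, and put $\varepsilon_M=\sqrt{\log M/M}$. Constants in $O(\cdot)$ depend only on the fixed parameters.

Since a channel has at most one transmitter, we may attach the timers to the channels, and draw a coin and a length for every channel and slot. A \emph{restart} occurs on a channel if it is free and receives a hopper, or if it is held and its coin shows heads. A scan in that slot then resets the timer to zero.

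Let $N_t$ be the number of hoppers in slot $t$. Put $\lambda_t=N_t/M\in[0,\rho]$, and $\lambda_t=\lambda$ for $t<0$. For given sequences of scans and of $\lambda_t$, let $f_t(c)$ be the probability that $c$ would be free in slot $t$ if it were free in slot $-K$ and then received independent Poisson$(\lambda_s)$ numbers of hoppers. Define
\begin{gather}
u_t=\lambda_t-\lambda,\qquad q_t=e^{-\lambda_t},\qquad \delta_t=q-q_t,\qquad F_t=\av{f_t},\\
j_t=\av{\ind{\text{scanned in slot }t}(1-q_tf_t)},\qquad \eta_t=F_t-(1-\rho+\lambda_t).
\end{gather}
Here $j_t$ approximates the jammed fraction of the channels, and $1-\rho+\lambda_t$ is the actual free fraction. We set $\eta_t=0$ for $t<0$. For $t\ge0$, \eqref{eq:cons} gives
\begin{align}
F_t=F+u_t+\eta_t,\qquad F_0=F.\label{eq:Ft}
\end{align}
We first show that $f_t$ describes the network even when the jammer is adaptive.

\begin{lemma}\label{lem:conc}
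Suppose that at most one player, a user or the jammer, deviates. If the weights $w(c)\in[-1,1]$ are functions of the scan sets up to slot $t$, then
\begin{align}
\E\bigl|\av{w\cdot(\ind{\text{free in slot }t}-f_t)}\bigr|=O(\sqrt{t+1}\,\varepsilon_M).
\end{align}
In particular, $\E|\eta_t|=O(\sqrt{t+1}\,\varepsilon_M)$.
\end{lemma}
\begin{proof}
Run shadow timers from the actual arrivals, coins, lengths, and scans, as if every user obeyed the restart policy. They agree with the actual timers except on the at most $t+1$ channels visited by a deviating user. Replacing the actual timers by them changes the average by at most $\min(1,(t+1)/M)\le\sqrt{(t+1)/M}$. Let $X$ be the resulting average.

If a user deviates, the scans depend only on the jammer's private randomness. Otherwise the shadow timers are the actual ones. In both cases, $X$ is a function of the initial timers, the coins and lengths, the jammer's randomness, the arrival counts of the channels before slot $t$, and $N_0,\dots,N_t$.

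Fix values $n_0,\dots,n_t$ of the last variables. Consider an auxiliary experiment in which the jammer is told these values, the initial timers are not conditioned, and the arrival counts in slot $s$ are independent Poisson$(n_s/M)$. Given the jammer's randomness and observations, the timers in slot $t$ are independent, and $c$ is free with probability $f_t(c)$. This follows by induction, because a scan reveals information only about the scanned channels and then erases their timers. Hoeffding's inequality \cite{Hoeffding} bounds the auxiliary probability of $|X|>y$ by $2e^{-2My^2}$.

We transfer this bound by Poisson approximation \cite[Ch.~5]{MU}. Given the past and $N_s=n_s$, the actual arrival counts are multinomial. This is the auxiliary law conditioned on the total being $n_s$, an event of probability at least $1/(e\sqrt n)$. Including the conditioning of the initial state and summing over $n_0,\dots,n_t$, we obtain
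\begin{align}
\Pr(|X|>y)\le2(\rho/\lambda)(n+1)^{t+1}(e\sqrt n)^te^{-2My^2}.
\end{align}
Integrating the minimum of this bound and $1$ over $y$ proves the lemma.
\end{proof}

The next two lemmas are deterministic: they hold for every scan sequence and every sequence $\lambda_t\in[0,\rho]$. Write $Z_t=\sum_{s\le t}|\eta_s|$ and $\|\eta\|=\sum_{t\ge0}\gamma^t|\eta_t|$. The first lemma says that the jammer cannot increase the number of hops.

\begin{lemma}\label{lem:hops}
We have $\sum_{t\ge0}\gamma^tu_t\le\|\eta\|$. If the scans are non-repeating, then also $|u_t|\le2Z_t$ and $|f_t(c)-f(d_t(c))|\le2Z_t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Fix $c$ and $t\ge0$. Let $\ell$ be the length drawn for slot $t-K$, and let $k=\min(\ell,d_t(c)-1)$. All lengths lie in $\{K-1,K\}$, so a restart never makes a timer expire earlier. Hence $c$ is free in slot $t$ if and only if it has no restart in slots $t-k,\dots,t-1$.

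The timer at the start of slot $t-k$ is at most $k$. Let $t'\in[t-k:t]$ be $t-k$ plus this timer. Without restarts, $c$ is held before slot $t'$ and free from then on. Conditioning on $\ell$ and $t'$ gives
\begin{align}
f_t(c)=\E\Bigl[q^k\exp\Bigl(-\sum_{s=t'}^{t-1}u_s\Bigr)\Bigr],\label{eq:rep}
\end{align}
where the expression in brackets is a probability.

Let $S_t=\sum_{s\le t}u_s$. We prove $S_t\le Z_t$ by induction; both sides vanish for $t<0$. Put $y=Z_{t-1}-S_{t-1}\ge0$. The exponent in \eqref{eq:rep} is $S_{t'-1}-S_{t-1}\le y$, and $\min(1,q^ke^y)\le q^k+y$. Thus $f_t(c)\le f(d_t(c))+y$.

The function $f$ is nonincreasing and is constant from $K+1$ on, and each finite age is shared by at most $m$ channels. Hence $\av{f(d_t)}\le F$. By \eqref{eq:Ft}, $u_t\le y+|\eta_t|$, which is $S_t\le Z_t$. Consequently,
\begin{align}
\sum_{t\ge0}\gamma^tu_t=(1-\gamma)\sum_{t\ge0}\gamma^tS_t\le\|\eta\|.
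\end{align}

For non-repeating scans, $\av{f(d_t)}=F$. The same induction with $y'=Z_{t-1}+S_{t-1}$ and $q^ke^{-y'}\ge q^k-y'$ gives $f_t(c)\ge f(d_t(c))-y'$ and $S_t\ge-Z_t$. The remaining claims follow.
\end{proof}

The second lemma says that the jammer cannot increase the number of jammed transmissions either. It is the main step of our analysis.

\begin{lemma}\label{lem:jams}
Let $\Delta_t=j_t-\alpha(1-Q)$. Then $\sum_{t\ge0}\gamma^t\Delta_t\le5\|\eta\|$.
\end{lemma}
\begin{proof}
Let $\tau_s(c)\in[0:\infty]$ be the time from slot $s$ to the first scan of $c$ in or after slot $s$. For $s\ge-K$, define
\begin{align}
a_s(i)&=\av{\ind{\tau_s=i}}\le\alpha,&\psi_s(i)&=\av{f_s\ind{\tau_s=i}},\\
\omega_{s,l}&=\sum_{i=0}^l(\alpha-a_s(i)),&\phi_{s,l}&=\av{f_s\ind{\tau_s>l}}.
\end{align}
Thus $\omega_{s,l}$ measures the repeated scans in slots $s,\dots,s+l$. For $l\le K$,
\begin{align}
\av{\ind{\tau_s>l}}=1-(l+1)\alpha+\omega_{s,l}\ge\omega_{s,l}.\label{eq:om}
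\end{align}
Write $v_t=q_tf_t$ for the probability that a channel is not busy, so that $\Delta_t=\av{\ind{\tau_t=0}(Q-v_t)}$. Below, $\E_\ell$ denotes the average over the length $\ell$.

\emph{Step 1: the gain from fluctuations.} Let $c$ be scanned in slot $t$, and use the notation of \eqref{eq:rep}. Since $e^x\ge1+x$,
\begin{align}
Q-v_t(c)\le\E\Bigl[q^{\ell+1}\Bigl(\sum_{s=t'}^tu_s-(\ell-k)\lambda\Bigr)\Bigr].
\end{align}
For $s\in[t-k:t]$, we have $f_s(c)\le\Pr(t'\le s\mid\ell)\le1$. This is trivial for $s=t$. For $s<t$, the event that $c$ is free in slot $s$ implies $t'\le s$ and does not depend on $\ell$.

Moreover, for $i\le\ell$, the condition $i\le k$ is equivalent to $\tau_{t-i}(c)=i$. Averaging over $c$, summing over $t$, and collecting the terms with $t-i=s$, we get
\begin{align}
\sum_{t\ge0}\gamma^t\Delta_t\le\sum_{s\ge-K}\gamma^sI_s,\qquad
I_s=\E_\ell\Bigl[q^{\ell+1}\sum_{i=0}^\ell\gamma^i\bigl(\alpha u_s^+-\psi_s(i)u_s^--\lambda(\alpha-a_s(i))\bigr)\Bigr].\label{eq:I}
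\end{align}
The terms with $s+i<0$ vanish, since there $u_s=0$ and $a_s(i)=\alpha$.

\emph{Step 2: a bound on $\Delta_t^+$.} Again let $c$ be scanned in slot $t$. Put $\bar k=\min(K,d_t(c)-1)$ and $\sigma_i=\Pr(\ell\ge i)$. A restart occurs in slot $s$ with probability $p+\delta_sf_s$. Decomposing by the last restart gives
\begin{align}
1-v_t=\sum_{i=0}^{\bar k}\sigma_iq^i(p+\delta_{t-i}f_{t-i}).\label{eq:last}
\end{align}
We claim that
\begin{align}
Q-v_t\le\sum_{i=0}^{\bar k}\sigma_i\min(q^if_{t-i},P)\,\delta_{t-i}^+.\label{eq:min}
\end{align}
If $q^if_{t-i}\le P$ for all $i\le\bar k$, this follows from \eqref{eq:last} and $p\sum_{i=0}^K\sigma_iq^i=1-Q$.

Otherwise, let $i_0$ be the smallest index for which the inequality fails, and put $r=t-i_0$. We have $i_0<K$, since $q^K\le P$. By \eqref{eq:last}, $v_t+\sum_{i<i_0}q^i\delta_{t-i}f_{t-i}$ is the value that $v_t$ would take if $\lambda_s$ were replaced by $\lambda$ for all $s>r$. That value is at least the probability that $c$ is free in slot $r$ and receives no hopper through slot $t$. This probability is $f_rq_rq^{i_0}\ge Pq_r=Q-P\delta_r$, which proves \eqref{eq:min}.

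For $i<K$, we have $Pq^{-i}\le1$. Bounding a minimum by a convex combination with this weight gives $\min(q^ix,P)\le Px+P(1-Pq^{-i})$. Therefore
\begin{align}
\sum_{t\ge0}\gamma^t\Delta_t^+\le\sum_{s\ge0}\gamma^s\delta_s^+(H_s+D),\label{eq:plus}
\end{align}
where
\begin{align}
H_s=P\sum_{i=0}^{K-1}\psi_s(i)+\sigma q^K\psi_s(K),\qquad D=\alpha P\sum_{i=0}^{K-1}(1-Pq^{-i}).
\end{align}

\emph{Step 3: the cost of fluctuations.} A channel is free in slot $t+1$ if it was not busy in slot $t$, if it was jammed, or if its timer expired without a scan. These events are disjoint, so
\begin{align}
F_{t+1}=q_tF_t+j_t+\E_\ell\bigl[q^\ell\av{(p+\delta_{t-\ell}f_{t-\ell})\ind{\tau_{t-\ell}>\ell}}\bigr].
\end{align}
By \eqref{eq:F}, $F=qF+\alpha(1-Q)+p\,\E_\ell[q^\ell(1-(\ell+1)\alpha)]$. Subtracting, and using \eqref{eq:Ft} and \eqref{eq:om}, yields
\begin{align}
u_{t+1}+\eta_{t+1}=qu_t-\delta_tF_t+q\eta_t+\Delta_t+\E_\ell\bigl[q^\ell(p\omega_{t-\ell,\ell}+\delta_{t-\ell}\phi_{t-\ell,\ell})\bigr].
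\end{align}
If $u_t\ge0$, then $qu_t-\delta_tF_t\ge0$, because $\delta_t\le qu_t$. If $u_t=-y<0$, then
\begin{align}
-\delta_tF_t\le q(e^y-1)(1-y)+|\eta_t|\le qy+|\eta_t|.
\end{align}
In both cases,
\begin{align}
u_{t+1}^+\le(qu_t^+-\delta_t^+F_t)+\Delta_t^++\E_\ell\bigl[q^\ell(p\omega_{t-\ell,\ell}+\delta_{t-\ell}\phi_{t-\ell,\ell})^+\bigr]+2|\eta_t|+|\eta_{t+1}|,
\end{align}
and all five terms on the right are nonnegative. Multiply by $\gamma^{t+1}$, enlarge this factor to $\gamma^t$ in the first four terms, and sum over $t\ge0$. With $u_0^+\le|\eta_0|$ and \eqref{eq:plus}, we obtain
\begin{align}
0\le3\|\eta\|+\sum_{s\ge-K}\gamma^sJ_s,\qquad
J_s=-pu_s^++\delta_s^+(H_s+D-F_s)+\E_\ell\bigl[(\gamma q)^\ell(p\omega_{s,\ell}+\delta_s\phi_{s,\ell})^+\bigr].\label{eq:J}
\end{align}

\emph{Step 4: comparison.} Put
\begin{align}
\nu=\frac{q\lambda}p\in[1-\lambda,1],\qquad A=\alpha\,\E_\ell\Bigl[q^{\ell+1}\sum_{i=0}^\ell\gamma^i\Bigr]\le1.
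\end{align}
We show that for every $s\ge-K$,
\begin{align}
I_s+\nu J_s\le(A-Q\rho)^+u_s+|\eta_s|.\label{eq:key}
\end{align}

First let $u_s\ge0$. Then $I_s\le Au_s-\lambda\E_\ell[q^{\ell+1}\gamma^\ell\omega_{s,\ell}]$, and the last term cancels the $\omega$-term of $\nu J_s$. Also, $H_s+\E_\ell[q^\ell\phi_{s,\ell}]=PF_s$. Hence
\begin{align}
I_s+\nu J_s\le Au_s-\nu\bigl[pu_s+(1-P)\delta_sF_s-\delta_sD\bigr].\label{eq:pos}
\end{align}
We have $qu_s/(1+u_s)\le\delta_s\le qu_s$. By \eqref{eq:Ft} and $F\le1$, this gives $\delta_sF_s\ge qFu_s-|\eta_s|$. Thus the bracket in \eqref{eq:pos} is at least $\kappa u_s-|\eta_s|$, where
\begin{align}
\kappa=p+q(1-P)F-qD&=p+Q(1-F)+q(F-P-D)\\
&\overset{(a)}=p+Q(1-F)+q\alpha\sum_{i=0}^{K-1}q^{-i}(q^i-P)^2\ge p+Q(1-F),
\end{align}
and $(a)$ uses \eqref{eq:F}. It follows that
\begin{align}
\nu\kappa\ge q\lambda+(1-\lambda)Q(1-F)\overset{(b)}=Q\rho+\lambda\bigl[q(1-P)-Q(1-F)\bigr]\overset{(c)}\ge Q\rho,
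\end{align}
where $(b)$ uses \eqref{eq:cons}, and $(c)$ holds because $F\ge P$ and $Q\le q$. This proves \eqref{eq:key} for $u_s\ge0$.

Next let $u_s=-y<0$, so that $\lambda=\lambda_s+y$. Since $(1-e^{-x})/x$ is decreasing, $|\delta_s|=q_s(1-e^{-y})\ge q_syp/\lambda$. Therefore
\begin{align}
\nu(p\omega_{s,\ell}+\delta_s\phi_{s,\ell})^+\le q\bigl[\lambda_s\omega_{s,\ell}+y(\omega_{s,\ell}-q_s\phi_{s,\ell})^+\bigr].
\end{align}
Substitute $\lambda=\lambda_s+y$ in $I_s$. As $\sum_{i\le\ell}\gamma^i(\alpha-a_s(i))\ge\gamma^\ell\omega_{s,\ell}$, the terms with the factor $\lambda_s$ have a nonpositive sum. This leaves $I_s+\nu J_s\le-y\,\E_\ell[q^{\ell+1}X_\ell]$, where
\begin{align}
X_\ell=\sum_{i=0}^\ell\gamma^i\bigl(\alpha-a_s(i)+\psi_s(i)\bigr)-\gamma^\ell(\omega_{s,\ell}-q_s\phi_{s,\ell})^+\ge0.
\end{align}
Both $\omega_{s,\ell}$ and $\phi_{s,\ell}$ are at most $\av{\ind{\tau_s>\ell}}$, and $\psi_s(i)\le a_s(i)$. Hence
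\begin{align}
\alpha\sum_{i=0}^\ell\gamma^i-X_\ell&\le\sum_{i=0}^\ell\bigl(a_s(i)-\psi_s(i)\bigr)+\av{\ind{\tau_s>\ell}}-q_s\phi_{s,\ell}\\
&=1-F_s+(1-q_s)\phi_{s,\ell}\le1-F_s+\lambda_s=\rho-\eta_s.
\end{align}
The two lower bounds on $X_\ell$ give $\E_\ell[q^{\ell+1}X_\ell]\ge(A-Q\rho)^+-Q|\eta_s|$. Since $Qy\le q\lambda\le1$, \eqref{eq:key} follows.

Finally, \eqref{eq:I}, \eqref{eq:J}, \eqref{eq:key}, and Lemma~\ref{lem:hops} give
\begin{align*}
\sum_{t\ge0}\gamma^t\Delta_t\le4\|\eta\|+(A-Q\rho)^+\sum_{s\ge0}\gamma^su_s\le5\|\eta\|,
\end{align*}
as claimed.
\end{proof}

We can now bound the gain of each player, beginning with the users.

\begin{theorem}\label{thm:user}
If the jammer uses the mixed-memory jamming and the other users follow the restart policy, then no policy gives a user more than $O(\varepsilon_M)$ above the EDSR of the restart policy.
\end{theorem}
\begin{proof}
If the user is a hopper in slot $t$, then $w_t(c)=\ind{c\text{ free}}\,\E[1/(1+Y)]$, where $Y$ is binomial with parameters $N_t-1$ and $1/M$. The total variation distance from $Y$ to a Poisson variable of the same mean is at most $n/M^2$ \cite{LeCam}. For a Poisson variable of mean $x$, the expectation is $(1-e^{-x})/x$, which is Lipschitz in $x$. So $\E[1/(1+Y)]=p/\lambda+O(|u_t|+1/M)$.

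The capped ages have distribution $\mu$, and thus \eqref{eq:bal} gives
\begin{align}
\epsilon_t=\frac p\lambda\av{(\ind{\text{free in slot }t}-f(d_t))(g+W(d_t))}+O(|u_t|+1/M).
\end{align}
By Lemmas~\ref{lem:conc} and~\ref{lem:hops}, $\E|\epsilon_t|=O((t+1)^{3/2}\varepsilon_M)$ for every policy of the user. Since $\E\Gamma_0$ does not depend on the policy, Lemma~\ref{lem:bellman} completes the proof.
\end{proof}

For the jammer, define
\begin{align}
\Phi(x)=R\bigl(1-(1-\rho+x)e^{-x}\bigr)-C'x,\qquad \bar U=\frac{\Phi(\lambda)-B\alpha(1-Q)}{\rho(1-\gamma)}.\label{eq:val}
\end{align}

\begin{theorem}\label{thm:jammer}
If all users follow the restart policy, their average EDSR is at least $\bar U-O(\varepsilon_M)$ against every jamming strategy. It equals $\bar U+O(\varepsilon_M)$ against the mixed-memory jamming.
\end{theorem}
\begin{proof}
Given the past and the scan set of slot $t$, a free channel receives no hopper with probability $(1-1/M)^{N_t}=q_t+O(1/M)$. The total reward is $R$ per busy channel, minus $B$ per jammed channel, minus $C'$ per hopper. Applying Lemma~\ref{lem:conc} to the indicator of the scan set, we find that the average EDSR is
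\begin{align}
\frac1\rho\,\E\sum_{t\ge0}\gamma^t\bigl(\Phi(\lambda_t)-Bj_t\bigr)+O(\varepsilon_M).\label{eq:pay}
\end{align}
On $[0,\rho]$, the derivative $\Phi'(x)=-R(\rho-x)e^{-x}-C'$ is negative and increasing. Hence $\Phi(\lambda_t)\ge\Phi(\lambda)-|\Phi'(\lambda)|u_t$. By Lemmas~\ref{lem:hops} and~\ref{lem:jams}, the sum in \eqref{eq:pay} is at least $\rho\bar U-(|\Phi'(\lambda)|+5B)\|\eta\|$. Lemma~\ref{lem:conc} gives $\E\|\eta\|=O(\varepsilon_M)$, which proves the first claim.

The mixed-memory jamming is non-repeating and scans only channels with $f(d_t)=P$. Lemma~\ref{lem:hops} then gives $\Phi(\lambda_t)=\Phi(\lambda)+O(Z_t)$ and $\Delta_t=O(Z_t)$, which proves the second claim.
\end{proof}

Together, these results give the main theorem.

\begin{theorem}\label{thm:main}
Fix any load $\rho>0$, any $T\ge2$, any $R,L,C>0$, and any $\gamma\in(0,1)$. There is an admissible solution of \eqref{eq:cons} and \eqref{eq:bal}. For each such solution, with $\beta$ and $p$ given by \eqref{eq:beta} and \eqref{eq:p}, the $(K,\sigma,p)$-restart policy and the $(K,\beta)$-mixed-memory jamming form an $O(\sqrt{\log M/M})$-equilibrium of the network with $n=\rho M$ users, started in the steady state. The average EDSR is $\bar U+O(\sqrt{\log M/M})$.
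\end{theorem}
\begin{proof}
Combine Proposition~\ref{pro:exist} with Theorems~\ref{thm:user} and~\ref{thm:jammer}.
\end{proof}

\begin{remark}
The restart policy needs only a timer and private coins, and adds no signaling to the protocol. For the parameters $R=C=5$, $L=20$, $T=12$, $\gamma=0.9$, and $\rho=1/6$ considered in \cite{Im}, one solution is $K=5$, $\sigma=1$, $z\approx0.1665$, and $p\approx0.037$.
\end{remark}

\section{Basic sweep jamming in multi-user environment}\label{sec6}
We now show that the pair in \cite[Theorem~8]{Im} is not even an asymptotic equilibrium of the network. Under the $K$-staying policy, a channel of age $K+1$ is busy whenever some hopper has landed on it since its last scan. On an older channel, that hopper may have been blocked by a user who has since left. The jammer therefore gains by returning earlier than the sweep does.

\begin{theorem}\label{thm:sweep}
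Fix $T,R,L,C,\gamma$ and $K\in[1:T-2]$. There are $\rho_0,c_0>0$ such that the following holds for every $\rho\le\rho_0$ and $t_0\ge T$. Let all users start as hoppers and follow the $K$-staying policy. Let the jammer apply the basic sweep jamming before slot $t_0$, and in each slot $t\ge t_0$ repeat the scan of slot $t-K-1$. Compared with continuing the sweep, this lowers the users' average of $\E\sum_{t\ge t_0}\gamma^{t-t_0}r_t$ by at least $c_0\rho$ for all sufficiently large $M$.
\end{theorem}
\begin{proof}
Define $f_t$ and $j_t$ as before, but with restart probability zero on held channels and with all channels free in slot $0$. The proofs of Lemma~\ref{lem:conc} and \eqref{eq:pay} still apply. Both scan sequences are fixed, so by induction each $\lambda_t$ converges in probability, as $M\to\infty$, to the solution of $F_t=1-\rho+\lambda_t$. It suffices to compare these limits. In this proof, constants in $O(\cdot)$ do not depend on $\rho$, $t$, or $t_0$.

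Put $p_s=1-e^{-\lambda_s}\le\rho$ for $s\ge0$, and $p_s=0$ for $s<0$. Then
\begin{align}
1-f_t(c)=\sum_{i=1}^Kp_{t-i}f_{t-i}(c)\ind{d_t(c)>i}.
\end{align}
Substitute this identity into itself. Since both scan sequences are non-repeating, we obtain
\begin{align}
\lambda_t+\sum_{i=1}^K(1-i\alpha)p_{t-i}&=\rho+\sum_{i=1}^K\sum_{l=1}^Kp_{t-i}p_{t-i-l}\,x_t(i+l)+O(\rho^3),\label{eq:s1}\\
j_t&=\alpha\sum_{i=0}^Kp_{t-i}-\sum_{i=0}^K\sum_{l=1}^Kp_{t-i}p_{t-i-l}\,y_t(i+l)+O(\rho^3),\label{eq:s2}
\end{align}
where $x_t(k)=\av{\ind{d_t>k}}$ and $y_t(k)=\av{\ind{d_t>k,\ \tau_t=0}}$. These equations give $j_t\ge\alpha\rho-O(\rho^2)$. Jammed users hop, so $\lambda_{t+1}\ge j_t$. As $\lambda_0=\rho$, we have $p_s\ge\alpha\rho-O(\rho^2)$ for all $s\ge0$.

The sweep has $x_t(k)=(1-k\alpha)^+$, the smallest possible value, and $y_t(k)=\alpha\ind{k<T}$. For $t\ge t_0$, the deviation has $y_t(k)=\alpha\ind{k\le K}$.

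Let $\partial$ denote a value under the deviation minus its value under the sweep. For $t\ge t_0$, put $\bar t=t-t_0+1$. Let $S_t=\sum_{s\le t}\partial\lambda_s$, which vanishes for $t<t_0$, and let $\xi_t=\sum_{i=0}^K(1-i\alpha)\partial\lambda_{t-i}$. Then
\begin{align}
S_t=\alpha\sum_{i=1}^KS_{t-i}+(1-K\alpha)S_{t-K-1}+\xi_t,
\end{align}
where the coefficients are nonnegative and sum to one.

By \eqref{eq:s1}, $\xi_t=O(\rho^2)$, so $S_t$ and $\partial\lambda_t$ are $O(\bar t\rho^2)$. Hence $\partial p_s=\partial\lambda_s+O(\bar t\rho^3)$ and $\partial(p_sp_{s'})=O(\bar t\rho^3)$ for $s,s'\le t$. Using \eqref{eq:s1} again, with $\partial x_t\ge0$, gives $\xi_t\ge-O(\bar t\rho^3)$. Thus $S_t\ge-O(\bar t^{\,2}\rho^3)$.

In \eqref{eq:s2}, we have $\partial y_t\le0$ and $\partial y_t(K+1)=-\alpha$. Keeping the term $(i,l)=(1,K)$, and using $\Phi'=-C'+O(\rho)$, we get
\begin{align}
\partial j_t&\ge\alpha(S_t-S_{t-K-1})+\alpha^3\rho^2-O(\bar t\rho^3),\\
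\partial\Phi(\lambda_t)&=-C'(S_t-S_{t-1})+O(\bar t\rho^3).
\end{align}
For each $k\ge1$,
\begin{align}
\sum_{t\ge t_0}\gamma^{t-t_0}(S_t-S_{t-k})=(1-\gamma^k)\sum_{t\ge t_0}\gamma^{t-t_0}S_t\ge-O(\rho^3).
\end{align}
By \eqref{eq:pay}, applied from slot $t_0$ on, the limiting loss per user is at least $B\alpha^3\rho/(1-\gamma)-O(\rho^2)$. The theorem follows for small $\rho_0$.
\end{proof}

\begin{remark}
The constants do not depend on $t_0$, so the gain is not a start-up effect. Theorem~\ref{thm:sweep} concerns the network itself, and not the reduced MDP of \cite{Im}, in which blocking is independent of a channel's age.
\end{remark}

\section{Conclusion}\label{sec7}
We showed that the restart policy and the mixed-memory jamming form an asymptotic equilibrium of the multi-user anti-jamming game at every load, with collisions treated exactly and with no secrecy of past scans. For a single user, the equilibrium is exact. In contrast, a nontrivial threshold policy and the basic sweep jamming are not in equilibrium in large, lightly loaded networks.

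Our multi-user theorem is approximate for finite $M$, starts from the steady state, and uses the random collision avoidance protocol. Exact equilibria for finitely many users, other initial states, and the all-hopping protocol of \cite{Im} remain open.

\end{document}
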